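# SHORT PROOFS OF TWO CHARACTERIZATION THEOREMS FOR CIRCULAR DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

We give elementary proofs of the two theorems in Buja's paper on functional canonical variates and ACE. The first, due to McGraw and Wagner, says that a circular distribution with finite positive variance and a quadratic eigentransform is normal, uniform on a circle, or of Pearson Type II or VII. Integrating the eigenequation against one explicit weight shows that the squared radius has a linear mean residual life, and all four families follow from this at once. The second theorem, due to Davison and Grünbaum, concerns circular distributions of bounded support whose elliptic versions share a complete system of continuous eigentransforms. We reduce it to the first by the parallelogram law.

*Key words and phrases.* ACE, circular distributions, elliptic distributions, eigentransforms, mean residual life, Pearson distributions.

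## 1. Introduction

One small family of bivariate distributions has turned up in the theory of noise [McGraw and Wagner (1968)], in tomography [Davison and Grünbaum (1981)] and in the study of optimal transformations for regression [Buja (1990)]. It consists of the circular normal, the uniform distribution on a circle, and the circular Pearson distributions of Types II and VII. Buja connected these subjects in order to explain why the ACE algorithm tends to return parabolas on unstructured data.

His explanation rests on two characterization theorems. The first (his Theorem 8.1) lists the circular distributions with finite variance that have a quadratic eigentransform. He outlines a proof by way of a second-order differential equation for the characteristic function. The second (his Theorem 10.3) treats distributions on the unit disk with continuous eigentransforms that do not depend on the ellipticity. He deduces it from the first, using a conditioning argument at the boundary whose details he omits.

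We prove both theorems under his assumptions. There are two steps.

1. Weighting by $|x|/\sqrt{x^2-t}$ turns the law of the second coordinate on a circle of squared radius $s>t$ into its law on the circle of squared radius $s-t$. This converts the eigenequation into a first-order equation for the radial distribution (Section 2).
2. A continuous common eigentransform that is correlated with $X^2$ inherits the parallelogram law from $x^2$, and is therefore a parabola (Section 3).

The main saving lies in the first step. It involves no characteristic functions, no special functions, no calculation of the marginals of the four families and no uniqueness theorem. Section 4 compares the argument with earlier ones and credits its ingredients. The two theorems themselves are not new, and we take their statements from Buja (1990).

## 2. Circular distributions with a quadratic eigentransform

A random vector $(X,Y)$ is *circular* if its law is invariant under rotations about the origin. Put $S=X^2+Y^2$. Given $S=s$, the vector is uniform on the circle of squared radius $s$, as one sees by applying an independent uniform rotation. Hence the law is determined by that of $S$, and it is also invariant under reflections. If $S$ has density $f$, then $(X,Y)$ has density $f(x^2+y^2)/\pi$.

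We exclude the point mass at the origin and assume $0<\sigma^2=E[X^2]<\infty$. Note that $X^2$ is then not a.s. constant.

A function $\phi$ is an *eigentransform* with eigenvalue $\lambda$ if $E[\phi(Y)\mid X]=\lambda\phi(X)$. When $\phi$ is a quadratic polynomial, any linear term drops out by reflection symmetry, so $E[Y^2\mid X]=\lambda X^2+c$. Taking expectations determines $c$:

$$
E[Y^2\mid X]=\lambda X^2+(1-\lambda)\sigma^2. \tag{2.1}
$$

**THEOREM 2.1 (McGraw and Wagner).** *Let $(X,Y)$ be circular with $0<\sigma^2<\infty$, and suppose that (2.1) holds. Then $-1\le\lambda<1$. For $\lambda\ne0$ put $a=(1+\lambda)/(2|\lambda|)$. Up to a change of scale, the law of $(X,Y)$ is:*

(i) *standard normal, if $\lambda=0$;*

(ii) *uniform on the unit circle, if $\lambda=-1$;*

(iii) *of Pearson Type II, with density $(a/\pi)(1-x^2-y^2)^{a-1}$ on the open unit disk and $a>0$, if $-1<\lambda<0$;*

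(iv) *of Pearson Type VII, with density $(a/\pi)(1+x^2+y^2)^{-a-1}$ and $a>1$, if $0<\lambda<1$.*

Neither a density nor any moment beyond the second is assumed. For $t\ge0$ define

$$
T(t)=P(S>t),\qquad M(t)=E[(S-t)_+]=\int_t^\infty T(u)\,du,
$$

and let $w_t(x)=|x|/\sqrt{x^2-t}$ for $x^2>t$, and $w_t(x)=0$ otherwise.

**LEMMA 2.2.** *For every circular vector with finite variance and every $t\ge0$,*

$$
E[w_t(X)]=T(t),\qquad E[Y^2w_t(X)]=E[(X^2-t)w_t(X)]=\tfrac12M(t).
$$

PROOF. Condition on $S=s$. If $s\le t$, the weight vanishes. If $s>t$, then $Y$ has the arcsine density $1/(\pi\sqrt{s-y^2})$, while $|X|=\sqrt{s-Y^2}$. The weighted density is therefore

$$
\frac{1}{\pi\sqrt{s-y^2}}\cdot\frac{\sqrt{s-y^2}}{\sqrt{s-t-y^2}}=\frac{1}{\pi\sqrt{s-t-y^2}},\qquad y^2<s-t .
$$

This is the arcsine density for squared radius $s-t$, which has mass $1$ and second moment $(s-t)/2$. Since $X^2-t=(s-t)-Y^2$, the weighted mean of $X^2-t$ is $(s-t)/2$ as well. Now average over $s$. □

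PROOF OF THEOREM 2.1. Write $X^2=(X^2-t)+t$ in (2.1), multiply by $w_t(X)$ and take expectations. By Lemma 2.2 all terms are finite, and

$$
(1-\lambda)M(t)=2\big(\lambda t+(1-\lambda)\sigma^2\big)T(t),\qquad t\ge0. \tag{2.2}
$$

Conditional expectation is a contraction in $L_1$, so (2.1) gives $|\lambda|\,E|X^2-\sigma^2|\le E|Y^2-\sigma^2|=E|X^2-\sigma^2|$. Thus $|\lambda|\le1$. If $\lambda=1$, then (2.2) forces $S=0$ a.s., which is excluded. Dividing by $1-\lambda$, we obtain

$$
M(t)=(\mu+\gamma t)\,T(t),\qquad\text{where } \mu=2\sigma^2=M(0),\quad \gamma=\frac{2\lambda}{1-\lambda}. \tag{2.3}
$$

Let $\omega\in(0,\infty]$ be the upper end of the support of $S$. On $[0,\omega)$ we have $M>0$, so $\mu+\gamma t>0$ and $T=M/(\mu+\gamma t)$ is continuous there. Hence $M'=-T=-M/(\mu+\gamma t)$, which gives

$$
M(t)=\mu\Big(1+\frac{\gamma t}{\mu}\Big)^{-1/\gamma},\qquad
T(t)=\Big(1+\frac{\gamma t}{\mu}\Big)^{-1-1/\gamma},\qquad 0\le t<\omega .
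$$

For $\gamma=0$, both powers are to be read as $e^{-t/\mu}$. Since $M(t)\to0$ as $t\uparrow\omega$, we have $\omega=\infty$ if $\gamma\ge0$, and $\omega=\mu/|\gamma|$ if $\gamma<0$.

Choose the scale so that $\mu=2$ if $\lambda=0$, and $\mu=|\gamma|$ otherwise. As $1+1/\gamma=(1+\lambda)/(2\lambda)$, we find

$$
T(t)=
\begin{cases}
e^{-t/2}, & \lambda=0,\\
(1-t)^a\,1_{\{t<1\}}, & -1\le\lambda<0,\\
(1+t)^{-a}, & 0<\lambda<1 .
\end{cases}
$$

If $\lambda=-1$, then $a=0$ and $S=1$ a.s., which is case (ii). In all other cases $(X,Y)$ has density $-T'(x^2+y^2)/\pi$, which is the one listed. □

## 3. Elliptic distributions with common eigentransforms

A circular vector generates the elliptic vectors $(X,\ \rho X+\sqrt{1-\rho^2}\,Y)$, all with the same marginals. We call $\phi$ a *common eigentransform* if there are numbers $\lambda(\rho)$ such that

$$
E\big[\phi\big(\rho X+\sqrt{1-\rho^2}\,Y\big)\,\big|\,X\big]=\lambda(\rho)\,\phi(X),\qquad -1<\rho<1. \tag{3.1}
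$$

This holds trivially for $\rho=1$ with $\lambda(1)=1$. Following Buja's convention for symmetric distributions, the same transform is used for both variables and the eigenvalue may have either sign.

**THEOREM 3.1 (Davison and Grünbaum).** *Let $(X,Y)$ be circular, and suppose that:*

(i) *the smallest closed disk containing its support is the unit disk;*

(ii) *there is a system of common eigentransforms, each continuous on $[-1,1]$, which is complete in $L_2$ of the law of $X$.*

*Then $(X,Y)$ has the Pearson Type II density of Theorem 2.1(iii) for some $a>0$, or is uniform on the unit circle.*

A single eigentransform suffices, provided that it is correlated with $X^2$. Put $q(x)=x^2-\sigma^2$.

**LEMMA 3.2.** *Assume* (i), *and let $\phi$ be a common eigentransform, continuous on $[-1,1]$, with $E[q(X)\phi(X)]\ne0$. Then $\phi(x)=\phi(0)+kx^2$ on $[-1,1]$ for some $k\neq0$.*

PROOF. Write $X_\beta=X\cos\beta+Y\sin\beta$. Fix $\rho=\cos\alpha$ with $0<|\rho|<1$. For $g$ continuous on $[-1,1]$, put

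$$
Dg=g(X_\alpha)+g(X_{-\alpha})-2\rho^2g(X_0)-2(1-\rho^2)g(X_{\pi/2})=\sum_{j=1}^4c_j\,g(X_{\alpha_j}).
$$

By the parallelogram law, $Dq=0$.

By circular symmetry, $(X_{\alpha_i},X_{\alpha_j})$ has the elliptic law with parameter $\rho_{ij}=\cos(\alpha_i-\alpha_j)$, and $|\rho_{ij}|<1$ for $i\ne j$. Expanding the product and applying (3.1) to each term gives

$$
E[Dg\cdot D\phi]=\kappa\,E[g(X)\phi(X)],\qquad \kappa=\sum_{i,j}c_ic_j\lambda(\rho_{ij}).
$$

The choice $g=q$ shows that $\kappa=0$. The choice $g=\phi$ then shows that $D\phi=0$ a.s.

Since $D\phi$ is a continuous function of $(X,Y)$, it vanishes on the whole support. The support is closed and rotation invariant, so by (i) it contains the point $(1,0)$. At that point the equation $D\phi=0$ reads

$$
\phi(\rho)=\rho^2\phi(1)+(1-\rho^2)\phi(0).
$$

By continuity this extends to all $\rho\in[-1,1]$. Finally, $k=\phi(1)-\phi(0)$ is nonzero, because constants are orthogonal to $q(X)$. □

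PROOF OF THEOREM 3.1. Since $q(X)\neq0$ in $L_2$, some member $\phi$ of the complete system is not orthogonal to it. By Lemma 3.2, $\phi$ is quadratic. Equation (3.1) with $\rho=0$ then gives (2.1), so Theorem 2.1 applies. Assumption (i) rules out the two families with unbounded support and fixes the scale of the other two. □

REMARK 3.3. Continuity cannot be dropped from (ii). Put mass $\frac12$ at the origin and spread mass $\frac12$ uniformly on the unit circle. The functions $1_{\{x=0\}}$ and $\cos(m\arccos x)1_{\{x\ne0\}}$, $m\ge0$, form a complete system. They are common eigentransforms, because $\{X_\alpha=0\}=\{S=0\}$ a.s., and because $E[\cos m(\Theta-\alpha)\mid\cos\Theta]=\cos m\alpha\,\cos m\Theta$ for a uniform angle $\Theta$.

## 4. Discussion of earlier arguments

*Characteristic functions.* In the proof of McGraw and Wagner, as outlined by Buja, (2.1) is turned into an equation for $\zeta(u)=E[e^{iuX}]$. In our notation it reads

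$$
\lambda\zeta''(u)-\zeta'(u)/u-(1-\lambda)\sigma^2\zeta(u)=0 .
$$

For $\lambda\neq0$ this is of Bessel type. One must select the admissible solution, separately for each sign of $\lambda$, and identify the distribution to which it belongs.

*Marginal densities.* The shortest alternative known to us can be assembled from the theory of conditional variances of elliptic distributions [Kelker (1970), Szabłowski (1990); see Bryc (1988) for other conditional moments]. The marginal density $p$ satisfies

$$
E[Y^2\mid X=x]\,p(x)=\int_x^\infty u\,p(u)\,du,
$$

so (2.1) leads to Pearson's differential equation. After deriving this identity, dealing with a possible atom at $0$ and solving the equation, one knows only the law of $X$. It remains to compute the marginals of the four candidate families, and to invoke the Cramér–Wold theorem to recover the joint law. Lemma 2.2 makes these last steps unnecessary, because it leads directly to the law of $S$.

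*Ingredients of the present proof.* The weight $w_t$ is the kernel in Abel's classical inversion formula. The distributions with linear mean residual life, that is, the solutions of (2.3), are well known [Hall and Wellner (1981)], and our integration of (2.3) is the standard one. What we have not seen elsewhere is the passage from (2.1) to (2.3) by means of this weight.

The plan of deducing Theorem 3.1 from Theorem 2.1, through an eigentransform that is not orthogonal to $X^2$, is Buja's. The use of the boundary point $(1,0)$ goes back to Davison and Grünbaum. Buja conditions on $X=1$ to express $\lambda(\rho)$ in terms of $\phi(\rho)$, and then shows that $\lambda(\rho)$ is quadratic. Lemma 3.2 replaces these two steps by one of comparable length, which needs no conditioning on a null event.

*Related results.* Stöber, Joe and Czado (2013) reach the normal and Pearson families from a different hypothesis: the density generator is differentiable, and the conditional laws stay within one location-scale family. The converse of Theorem 2.1 is a direct calculation, carried out in Buja (1990), Sections 8, 9 and 12. Szabłowski (2026) surveys such calculations, including Type II in higher dimensions.

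## 5. Conclusions

1. For a circular distribution with finite positive variance, a quadratic eigentransform forces the squared radius to have a linear mean residual life. The four cases of McGraw and Wagner correspond to zero slope, slope $-1$, slope in $(-1,0)$ and positive slope (Section 2).
2. For a circular distribution with bounded support, one continuous common eigentransform correlated with $X^2$ already gives the conclusion of Davison and Grünbaum (Section 3).
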